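\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pt}{\mathbb{P}^{\ast}}
\newcommand{\ps}{p^{\circ}}
\newcommand{\pt}{p^{\ast}}
\newcommand{\bl}{\underline{b}}
\newcommand{\bu}{\bar{b}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Minimax Rate\\ for Moment Estimation Under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Liu, Wang and Teng state a minimax lower bound for estimating a moment of a Sobolev function under covariate shift, and show that a two-stage estimator matches it. We give short proofs of both results. For the lower bound, we flip the bumps that the sample has missed. One family of functions and one fourth-moment estimate give both terms of the rate, for every source--target pair and without any divergence between distributions. For the upper bound, one application of H\"older's inequality replaces the analysis of three smoothness regimes. A logarithm remains only when $p=q=2$ and $s=d/2$, where we show that it is necessary. We also explain in which sense the published prefactor is valid.
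\end{abstract}

\section{Introduction}

Under \textit{covariate shift}, a function is observed at points drawn from one distribution, while the quantity of interest refers to another. A basic example is the moment $I_f^q=\int f^q\pt$ of a function $f\in\W^{s,p}([0,1]^d)$, estimated from its values at $n$ independent points with density $\ps$. Assuming $\bl\le\ps\le\bu$ and $\pt/\ps\le B$, the main result of \citet[Theorems 1 and 2]{zhang} consists of lower and upper bounds that are, up to logarithms, of order
\[
B\cdot\bu\cdot r(n),\qquad r(n):=n^{\max\{-q(\frac sd-\frac1p)-1,\;-\frac12-\frac sd\}}.
\]

Their proof follows \citet{blanchet}. The lower bound uses two pairs of fuzzy hypotheses, two Kullback--Leibler computations for mixtures, and the inequalities of Hoeffding and Pinsker. The upper bound treats three ranges of $s$ separately. This suggests a question:

\textit{Can each bound be obtained from one elementary argument that produces both exponents?}

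We show that it can.

\underline{Contribution I}: \textbf{The lower bound from one flip.} We place $k$ bumps on a constant background and switch each on or off at random. Flipping all bumps that contain no sample point preserves the data and changes the moment by a sum with random signs. The choices $k=1$ and $k\asymp n$ give the two exponents. The argument covers every given target density, as the published statement requires. The published proof treats particular uniform targets.

\underline{Contribution II}: \textbf{The upper bound from one H\"older inequality.} We measure the first-stage error in $L^u$, where $\frac1u=\min\{\frac1p,\frac12-(q-1)(\frac1p-\frac sd)\}$. This minimum becomes the maximum in $r(n)$. The argument includes the boundary values of $s$, which lie between the three open ranges of the published proof.

\underline{Contribution III}: \textbf{Explicit constants.} We track the dependence on $B$, $\bu$ and the norm of $f$, which shows how the factor $B\bu$ has to be read. We also give a first stage with a short analysis, so that the upper bound holds without an oracle assumption.

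Section~\ref{sec:related} credits earlier work, Section~\ref{sec:setup} fixes the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} concludes. The two main proofs are complete in Appendices~\ref{app:lower} and~\ref{app:upper}. The remaining appendices concern the additions.

\section{Related Work}\label{sec:related}

\textbf{Lower bounds for integration.} Averaging over disjoint bumps with random signs is the method of \citet{bakhvalov}; see \citet[Section 2.2.4]{novak} and \citet[Section 2]{kunsch}. Our lower bound is a form of that method, and the normalization of $k$ bumps by $k^{-1/p}$ also appears in the last reference. Those accounts concern the linear functional $\int f$, assume bumps of equal integral, and have separate lemmas for many bumps and for few. For moments, the two extreme configurations, one spike and many ripples around a constant, are due to \citet{blanchet}. We merge them into one family. Our estimate also allows unequal weights, so that a pigeonhole step handles an arbitrary target. \citet{heinrich} studies the related problem of computing an $L^q$ norm.

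\textbf{Two-stage algorithms.} Using an approximation of the integrand as a control variate is classical. The estimator below is that of \citet{zhang}. Splitting $f^q-\hat f^q$ into two terms, and bounding the first by H\"older's inequality and Sobolev embedding, are ideas of \citet{blanchet}. What we add here is the uniform choice of exponent and the treatment of the critical case. For $s>d/p$, \citet{kns} obtain optimal recovery from independent samples by moving least squares. Our first stage is instead the multilevel scheme of \citet{krieg}, which refines that of \citet{ww}. We apply it to piecewise polynomials and use Rosenthal's inequality to pass from $L^2$ to $L^u$.

\section{Notation and Setup}\label{sec:setup}

\textbf{Notation.} Throughout, $\Omega=[0,1]^d$, $s\ge0$ and $q\ge1$ are integers, $p\ge2$, and $q\le p\le2q$. We write $\|\cdot\|_u$ for the norm of $L^u(\Omega)$ and $\|f\|_{s,p}^p=\sum_{|\alpha|\le s}\|D^\alpha f\|_p^p$. For a random function $g$, let $\tn{g}_u=(\E\|g\|_u^u)^{1/u}$. This is the $L^u$ norm on the product of the probability space and $\Omega$. Put
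\[
\gamma:=\frac1p-\frac sd,\qquad\text{so that}\qquad r(x)=\max\{x^{q\gamma-1},\,x^{-\frac12-\frac sd}\}\quad(x\ge1).
\]
The positive constants $c$ and $C$ depend only on $(d,s,p,q)$ and may change from line to line.

\textbf{Problem Setup.} Call a pair of densities $(\ps,\pt)$ on $\Omega$ \emph{admissible} if $0<\bl\le\ps\le\bu$ and $w:=\pt/\ps\le B$. Let $\Pt$ be the law with density $\pt$. The data are $\cS=\{(x_i,f(x_i))\}_{i=1}^n$, where the $x_i$ are independent with density $\ps$. For a fixed admissible pair, which the estimator may know, the minimax risk on the ball of radius $L$ is
\[
\mathcal R_n(L):=\inf_{\hat H}\ \sup_{\|f\|_{s,p}\le L}\E\big|\hat H(\cS)-I_f^q\big|.
\]
The class $\mathcal V_{\pt}$ of \citet{zhang} consists of all $(f,\ps)$ with $f\in\W^{s,p}(\Omega)$ and $(\ps,\pt)$ admissible. It puts no bound on $\|f\|_{s,p}$.

\section{Minimax lower bound and its attainability}\label{sec:main}

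\subsection{Minimax lower bound}

\begin{theorem}[Lower Bound]\label{thm:lower}
For every admissible pair, every $n\ge1$ and every $L>0$, with $b=\|\ps\|_\infty$,
\begin{equation}\label{eq:lower}
\mathcal R_n(L)\ \ge\ c\,L^q\,b^{-\frac12-\frac sd}\,r(n).
\end{equation}
In particular, for every target $\pt$ such that $\mathcal V_{\pt}$ is nonempty,
\begin{equation}\label{eq:printed}
\inf_{\hat H}\ \sup_{(f,\ps)\in\mathcal V_{\pt}}\E\big|\hat H(\cS)-I_f^q\big|\ \ge\ B\cdot\bu\cdot r(n).
\end{equation}
\end{theorem}

Inequality \eqref{eq:printed} is Theorem 1 of \citet{zhang}. Inequality \eqref{eq:lower} is stronger, since it holds on each ball and for each source density.

\subsection{Attainability}

From now on, let $\frac sd>\frac1p-\frac1{2q}$, that is, $\gamma<\frac1{2q}$. In particular $s\ge1$. Let $n$ be even.

\textbf{Construction Procedure.} Split $\cS$ into halves $\cS_1$ and $\cS_2$. Compute an approximation $\hat f$ of $f$ from $\cS_1$, and return
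\[
\hat H_B^q:=\int_\Omega\hat f^q\pt+\frac2n\sum_{(x_i,y_i)\in\cS_2}w(x_i)\big(y_i^q-\hat f^q(x_i)\big).
\]

\begin{assumption}[Accuracy of the First Stage]\label{ass:oracle}
There is a number $A$ such that $\tn{\hat f-f}_u\le A\,n^{\gamma-1/u}$ for $u=p$ and for $u=2q$.
\end{assumption}

The oracle hypothesis of \citet[Assumption 1]{zhang} requires such a bound, with $A\lesssim\bu$, on a range of exponents that contains $p$ and $2q$. Ours is therefore weaker. We allow $A$ to depend on $n$, so it can absorb logarithms.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let the pair be admissible, let $\|f\|_{s,p}\le L$, and suppose that Assumption~\ref{ass:oracle} holds. Then
\begin{equation}\label{eq:upper}
\E\big|\hat H_B^q-I_f^q\big|\le\Big(\E\big|\hat H_B^q-I_f^q\big|^2\Big)^{1/2}\le C\,B\sqrt{\bu}\,\big(L^{q-1}A+A^q\big)\,\eta_n\,r(n),
\end{equation}
where $\eta_n=\sqrt{\log n}$ if $p=q=2$ and $s=d/2$, and $\eta_n=1$ otherwise.
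\end{theorem}

Like the published upper bound, Theorem~\ref{thm:upper} is conditional on the first stage. The next result removes the condition. It is not used in the proof of either theorem.

\begin{proposition}[An Explicit First Stage]\label{prop:oracle}
Given $\ps$, there is an estimator $\hat f$, linear in the observed values, that satisfies Assumption~\ref{ass:oracle} with $A=C\,\bl^{-s/d}L$ whenever $\|f\|_{s,p}\le L$. Consequently, for every admissible pair,
\begin{equation}\label{eq:both}
c\,L^q\,\bu^{-\frac12-\frac sd}\,r(n)\ \le\ \mathcal R_n(L)\ \le\ C\,L^q\,\bl^{-\frac{qs}d}\,B\sqrt{\bu}\;\eta_n\,r(n).
\end{equation}
\end{proposition}

The factor $\eta_n$ cannot be removed from \eqref{eq:both}; see Appendix~\ref{app:examples}.

\subsection{The factor $B\cdot\bu$}

\citet{zhang} do not say on what their implicit constants depend. If these may depend on the parameters of the class and on the norm of $f$, then Theorems~\ref{thm:lower} and~\ref{thm:upper} contain their two theorems. If the constants must be independent of $B$ and $\bu$, the situation is as follows.

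\textbf{Lower bound.} The statement holds as printed, by \eqref{eq:printed}. Its left side is in fact infinite, because the class is unbounded. The test functions of \citet{zhang} have norm at most of order $L=(B\bu)^{1/q}$, and their targets satisfy $\pt\le B$. For every such target the uniform source is admissible, so \eqref{eq:lower} gives $cB\bu\,r(n)$ already on that ball. On a ball of fixed radius, no such bound can hold uniformly in $B$. Indeed, for $\bl=\bu=1$ and $\pt\equiv1$, the risk does not depend on $B$ and is at most $L^q$.

\textbf{Upper bound.} With the first stage of Proposition~\ref{prop:oracle}, the published bound holds with a constant independent of $B$ and $\bu$, and with $\sqrt{\bu}$ in place of $\bu$. For an arbitrary oracle with $A\asymp\bu$, such uniformity is false. Appendix~\ref{app:examples} gives an example with $q=B=1$ whose error has order $\bu^{3/2}r(n)$, which is exactly the order in \eqref{eq:upper}.

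\section{Conclusion}\label{sec:conclusion}

The lower bound follows from a flip that the data cannot detect, and the upper bound from one choice of H\"older exponent. On a Sobolev ball the minimax risk has exact order $r(n)$ in $n$, except when $p=q=2$ and $s=d/2$. We have not determined the best dependence on $B$, $\bl$ and $\bu$ in \eqref{eq:both}. Nor do we address the further results of \citet{zhang} on truncated or estimated weights.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\textbf{Proof Sketch.} We put $k$ bumps where the target has most mass, each so narrow that the sample misses it with probability at least $\frac12$. The risk is at least half the mean change in $I_f^q$ caused by flipping the missed bumps.

\begin{proof}
\emph{The functions.} Let $m=\lceil(2bn)^{1/d}\rceil$ and $N=m^d$. Cut $\Omega$ into $(2m)^d$ equal cubes, and sort them into $2^d$ classes by the parities of their $d$ indices. Some class has target mass at least $2^{-d}$. List its cubes as $\Omega_1,\dots,\Omega_N$ in decreasing order of mass. Then, for $1\le k\le N$,
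\begin{equation}\label{eq:mass}
\sum_{j\le k}\Pt(\Omega_j)\ge 2^{-d}k/N.
\end{equation}
Fix $\phi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\phi\le1$ and $\phi=1$ on $[-\frac14,\frac14]^d$, and let $\kappa$ be its norm in $\W^{s,p}(\R^d)$. Put $\phi_j(x)=\phi(m(x-z_j))$, where $z_j$ is the center of $\Omega_j$. The $\phi_j$ have disjoint supports of volume at most $1/N$. Moreover $\phi_j=1$ on $\Omega_j$, and $\|\phi_j\|_{s,p}\le\kappa m^{s-d/p}=\kappa N^{-\gamma}$.

Fix $k$, and for $\epsilon\in\{0,1\}^k$ define
\[
f_\epsilon=\lambda\Big(1+a\sum_{j\le k}\epsilon_j\phi_j\Big),\qquad a=N^\gamma k^{-1/p},\qquad\lambda=\frac L{1+\kappa}.
\]
Since the supports are disjoint, $\|f_\epsilon\|_{s,p}\le L$ and $I^q_{f_\epsilon}=\lambda^q+\sum_{j\le k}\epsilon_j\Delta_j$, where
\begin{equation}\label{eq:delta}
\Delta_j=\lambda^q\int_\Omega\big((1+a\phi_j)^q-1\big)\pt\ \ge\ \lambda^q\max\{a,a^q\}\,\Pt(\Omega_j).
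\end{equation}

\emph{The flip.} Draw $\epsilon$ uniformly, independently of the sample points. Let $\xi_j=1$ if no sample point lies in the support of $\phi_j$, and $\xi_j=0$ otherwise. By a union bound, $\E\xi_j\ge1-nb/N\ge\frac12$. Obtain $\epsilon'$ from $\epsilon$ by flipping every coordinate with $\xi_j=1$. For fixed sample points this is a bijection, so $\epsilon'$ is also uniform and independent of them. The functions $f_\epsilon$ and $f_{\epsilon'}$ give the same data. If an estimator has risk at most $R$ on the ball, the triangle inequality therefore gives
\[
2R\ge\E|Z|,\qquad Z:=I^q_{f_\epsilon}-I^q_{f_{\epsilon'}}=\sum_{j\le k}(2\epsilon_j-1)\,\xi_j\Delta_j.
\]
Let $V=\sum_{j\le k}\Delta_j^2$. The signs $2\epsilon_j-1$ are independent, symmetric and independent of $\xi$. Hence $\E Z^2\ge V/2$ and $\E Z^4\le3V^2$. As in the usual proof of Khintchine's inequality, H\"older's inequality in the form
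\begin{equation}\label{eq:fourth}
\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}
\end{equation}
yields $\E|Z|\ge\sqrt{V/24}$. By Cauchy--Schwarz, \eqref{eq:delta} and \eqref{eq:mass},
\[
R\ \ge\ \frac{\sqrt V}{10}\ \ge\ \frac1{10\sqrt k}\sum_{j\le k}\Delta_j\ \ge\ cL^q\max\{a,a^q\}\frac{\sqrt k}N.
\]

\emph{The two exponents.} For $k=1$ we have $a^q\sqrt k/N=N^{q\gamma-1}$. For $k=N$ we have $a\sqrt k/N=N^{-1/2-s/d}$. Thus
\[
R\ge cL^qr(N)\ge cL^q(N/n)^{-\frac12-\frac sd}\,r(n).
\]
Since $N\le2^{d+1}bn$, this proves \eqref{eq:lower}. To obtain \eqref{eq:printed}, fix any source that is admissible with $\pt$ and take $L$ large enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We use the Sobolev embedding theorem \citep[Theorem 4.12]{adams}. If $1\le t\le\infty$ and $1/t\ge\gamma$, then $\|f\|_t\le C_t\|f\|_{s,p}$, unless $1/t=\gamma=0$. For $p=2$ and $\gamma=0$, Trudinger's inequality says that one may take $C_t=C\sqrt t$ for $2\le t<\infty$; apply \citet{ozawa} to an extension of $f$ to $\R^d$.

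\begin{proof}
Given $\cS_1$, the estimator is unbiased, because $w\ps=\pt$. Its $n/2$ summands are conditionally independent, and $w^2\ps\le B^2\bu$. Therefore
\begin{equation}\label{eq:var}
\E\big|\hat H_B^q-I_f^q\big|^2\le\frac{2B^2\bu}n\,\tn{\hat f^q-f^q}_2^2.
\end{equation}
Let $g=\hat f-f$. By log-convexity of $L^u$ norms, the bound $\tn g_u\le An^{\gamma-1/u}$ extends to all $u\in[p,2q]$. The binomial theorem gives $|\hat f^q-f^q|\le2^q(|f|^{q-1}|g|+|g|^q)$. So for $u\in[p,2q]$ and $\frac1u+\frac1v=\frac12$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\tn{\hat f^q-f^q}_2\le2^q\Big(\|f^{q-1}\|_v\,A\,n^{\gamma-\frac1u}+A^q\,n^{q\gamma-\frac12}\Big).
\end{equation}
Here $n^{q\gamma-1/2}\le\sqrt n\,r(n)$. Choose
\[
\frac1u=\min\Big\{\frac1p,\ \frac12-(q-1)\gamma\Big\}.
\]
Then $u\in[p,2q]$, because $\gamma<\frac1{2q}$, and $n^{\gamma-1/u}=\sqrt n\,r(n)$. In view of \eqref{eq:var}, it remains to show that $\|f^{q-1}\|_v\le CL^{q-1}$. This is trivial for $q=1$. For $q\ge2$ it is the Sobolev embedding with $t=(q-1)v$, since
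\[
\frac1t=\max\Big\{\frac{1/2-1/p}{q-1},\ \gamma\Big\}\ge\gamma.
\]

The excluded case $1/t=\gamma=0$ forces $p=q=2$ and $s=d/2$. There we use \eqref{eq:holder} with $v=4+\log n$ instead. Then $u\in[2,4]$, $\|f\|_v\le CL\sqrt{\log n}$, and $n^{-1/u}\le e\,n^{-1/2}=e\sqrt n\,r(n)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:oracle}}

Let $u\in\{p,2q\}$. Let $\Pi_\ell$ be the orthogonal projection of $L^2(\Omega)$ onto the functions that are polynomials of degree less than $s$ on each dyadic cube $Q$ of side $2^{-\ell}$. Its kernel $K_\ell(x,y)$ vanishes unless $x$ and $y$ lie in the same cube, and $|K_\ell|\le C2^{\ell d}$ by scaling. We use two standard facts.

First, put $\theta=2^{d(\gamma-1/u)}\in[2^{-s},1)$. The Bramble--Hilbert estimate \citep[Theorem 3.1.4]{ciarlet} states that $\|f-\Pi_\ell f\|_{L^u(Q)}\le C\theta^\ell\|f\|_{\W^{s,p}(Q)}$. Sum over the cubes, using $u\ge p$. Together with Sobolev embedding, this gives a constant $C_0$ such that
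\begin{equation}\label{eq:bh}
\|f-\Pi_\ell f\|_u\le C_0L\theta^\ell,\qquad\|f\|_u\le C_0L.
\end{equation}
Second, by \citet{rosenthal}, the mean $\bar Y$ of $M$ independent copies of $Y$ satisfies
\[
\E|\bar Y-\E Y|^u\le C\big((\E Y^2/M)^{u/2}+M^{1-u}\E|Y|^u\big).
\]

\begin{proof}
Let $\Lambda\ge1$ be a constant, chosen below. At level $\ell=0,1,\dots$, take $M_\ell=\lceil\Lambda/\bl\rceil2^{\ell d}$ unused points $x_i$ of $\cS_1$. Starting from $f_{-1}=0$, set
\[
f_\ell=f_{\ell-1}+\hat\Pi_\ell(f-f_{\ell-1}),\qquad
\hat\Pi_\ell h(x):=\frac1{M_\ell}\sum_i\frac{K_\ell(x,x_i)h(x_i)}{\ps(x_i)}.
\]
Fix $h\in L^u$ and $x\in Q$. A summand $Y$ has mean $\Pi_\ell h(x)$, and
\[
\E|Y|^t\le C(M_\ell/\Lambda)^{t-1}\,|Q|^{-1}\int_Q|h|^t\qquad(t=2,u).
\]
The inequalities of Rosenthal and Jensen give $\E|\hat\Pi_\ell h(x)-\Pi_\ell h(x)|^u\le C\Lambda^{-u/2}|Q|^{-1}\int_Q|h|^u$. Integrate in $x$, and choose $\Lambda=\Lambda(d,s,p,q)$ so large that, for both values of $u$,
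\[
\tn{\hat\Pi_\ell h-\Pi_\ell h}_u\le2^{-s-1}\|h\|_u\le\tfrac\theta2\|h\|_u.
\]
Since $\Pi_\ell f_{\ell-1}=f_{\ell-1}$, we have $f-f_\ell=(f-\Pi_\ell f)+(\Pi_\ell-\hat\Pi_\ell)(f-f_{\ell-1})$. Conditioning on the earlier levels and using \eqref{eq:bh}, we get
\[
\tn{f-f_\ell}_u\le C_0L\theta^\ell+\tfrac\theta2\tn{f-f_{\ell-1}}_u.
\]
By induction, $\tn{f-f_\ell}_u\le2C_0L\theta^\ell$ for all $\ell\ge-1$.

Let $\hat f=f_\ell$ for the largest $\ell\ge-1$ with $M_0+\dots+M_\ell\le n/2$. Then $n/2<2M_{\ell+1}$, so $2^{\ell d}\ge c\,\bl n$. Hence
\[
\tn{\hat f-f}_u\le CL(\bl n)^{\gamma-1/u}\le CL\,\bl^{-s/d}n^{\gamma-1/u}.
\]
Theorems~\ref{thm:lower} and~\ref{thm:upper} now give \eqref{eq:both}.
\end{proof}

\subsection{Two Examples on Sharpness}\label{app:examples}

\textbf{The logarithm is necessary.} Let $p=q=2$, $s=d/2$ and $\ps=\pt\equiv1$, so that $r(n)=1/n$. We use a dyadic version of the functions of \citet{moser}. Let $J$ be the least integer with $2^{Jd}\ge2n$, let $z$ be the center of $\Omega$, and take $\phi$ from Appendix~\ref{app:lower}. Put
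\[
\psi_i(x)=\phi(2^i(x-z)),\qquad F_0=\frac\lambda{\sqrt J}\sum_{i=1}^J\psi_i,\qquad F_1=F_0+\lambda\psi_J.
\]
Each $\psi_{i+1}$ is supported where $\psi_i=1$. So for $|\alpha|\ge1$ the functions $D^\alpha\psi_i$ are orthogonal in $L^2$. Also $\|\psi_i\|_{s,2}\le\kappa$ and $\sum_i\|\psi_i\|_2\le C$. Hence $F_0$ and $F_1$ lie in the ball of radius $L$ when $\lambda=cL$. Their second moments differ by at least $2\lambda^2\sqrt J\,2^{-(J+1)d}$, and they give the same data with probability at least $\frac12$. Every estimator therefore has risk at least a quarter of this difference at one of them. Thus $\mathcal R_n(L)\ge cL^2\sqrt{\log n}\,r(n)$.

\textbf{An oracle with $A\asymp\bu$ can cost more than a factor $\bu$.} Let $q=1$, $p=2$, $B=1$, $\bl=\frac12$, $f=0$ and $n\ge\bu$. Put $\delta=(2\bu)^{-1/d}$. Let $\ps=\pt$ equal $\bu$ on $[0,\delta]^d$ and be constant elsewhere. This pair is admissible. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with integral zero, and suppose that the first stage returns $\hat f(x)=\bu^{3/2}n^{-s/d}\psi(x/\delta)$. For all $u\ge1$,
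\[
\|\hat f-f\|_u\le C\,\bu^{\frac32-\frac1u}n^{-\frac sd}\le C\,\bu\,n^{-\frac sd+(\frac12-\frac1u)_+},
\]
so the oracle hypothesis of \citet{zhang} allows this output. The error of the two-stage estimator is $-\frac2n\sum_{\cS_2}\hat f(x_i)$. The variables $\psi(x_i/\delta)$ are bounded, centered and nondegenerate, and their law does not depend on $\bu$. So \eqref{eq:fourth} gives $\E|\hat H_B^q-I_f^q|\ge c\,\bu^{3/2}r(n)$. For $\bu=n$, this exceeds $B\bu\,r(n)$ by a factor of order $\sqrt n$, which no logarithm absorbs.

\end{document}
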